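# Distortion Bounds for the Submodular Information Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variation of information makes a collection of random variables into a metric space. Iyer, Khargonkar, Bilmes and Asnani showed that its triangle inequality survives when entropy is replaced by any monotone submodular function. In this paper, we ask how much more than the triangle inequality is true. We construct $n$-point metrics that no submodular information metric approximates within a factor of $(\log n)^{0.824}$, whereas modular functions always achieve $O(\log n)$. The exponent comes from a gambling argument and is determined by the minimum of the Gamma function. Even fifth roots of metrics require unbounded distortion. In the other direction, we show that $\log(8+d)$ is exactly a submodular information metric for every finite metric $d$. Finally, we show that the optimal approximation factor for the centroid of $m$ sets is $2-2/m$.

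## 1 Introduction

Submodular functions are a standard way to measure the information in a set of data points, and they can also be used to compare two sets. Distances of this kind have been proposed for clustering and centroid finding (Gillenwater et al., 2015; Iyer et al., 2020). Part of their appeal is that the function can be chosen to suit the application, so it matters which distances this freedom allows.

Let $\Omega$ be a finite ground set. We call $f:2^\Omega\to\mathbb R$ a **polymatroid function** if it is **normalized** ($f(\emptyset)=0$), **monotone**, and **submodular** ($f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$). Its **submodular information metric** is
$$D_f(A,B)=2f(A\cup B)-f(A)-f(B).$$

When $f$ is entropy, $D_f$ is the variation of information $H(X|Y)+H(Y|X)$ (Meilă, 2007). Iyer et al. (2020) proved that $D_f$ is always a pseudometric. They compared it with the submodular Hamming metric in terms of the curvature $\kappa_f$, and deduced an approximation factor of $1/(1-\kappa_f)$ for the centroid problem.

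In this paper, we study how far the pseudometric property can be strengthened with no assumption on curvature. Along a path of length $K$, the triangle inequality allows the distance to grow by a factor of $K$. We exhibit graphs in which submodularity allows an average growth of only $K^{\theta_0+o(1)}$, where
$$\theta_0=-\log_2\Big(\min_{x>0}\Gamma(x)\Big)=0.17526\ldots$$
We deduce that some $n$-point metrics need distortion $(\log n)^{1-\theta_0-o(1)}$ in every $D_f$. We also show that growth of order $\log K$ is possible in every graph.

The closest earlier work is by Hutter (2025, Proposition 31), who showed that $K_{3,3}$ minus an edge has no exact scale-embedding in the algorithmic information distance. Hou (2026) continues that study. Hutter's proof is a linear program over the Shannon inequalities, so it applies to polymatroids. Combined with the dichotomy theorem of Mendel and Naor (2008), it gives a distortion bound $(\log n)^\alpha$ for an unspecified $\alpha>0$. That route uses grids in $\ell_\infty^r$, which have at least $2^r$ points and Euclidean distortion at most $\sqrt r$, so it cannot pass $\sqrt{\log n}$. The upper bound $O(\log n)$ is due to Bourgain (1985). Bryant and Tupper (2026) study the converse question of representing submodular functions geometrically. Our amplification step uses the graph product of Braverman et al. (2017), with a more economical choice of the graph along which the copies are glued.

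Section 2 introduces the quantities we use, and Section 3 states the lower bounds. Section 4 gives examples, and Section 5 treats the centroid problem. Appendices A, B and C contain the proofs for Sections 3, 4 and 5, respectively.

## 2 Information Metrics and Related Quantities

**Information Metrics and Distortion:** A pseudometric $D$ on a finite set $X$ is an *information metric* if $D(x,y)=D_f(A_x,A_y)$ for some polymatroid function $f$ and sets $A_x\subseteq\Omega$. The size of $\Omega$ is unrestricted. For a metric $d$ on $X$, the *distortion* $c(d)$ is the infimum of all $\alpha$ such that $d\le D\le\alpha d$ for some information metric $D$.

**Witnesses:** A *$(K,C)$-witness* consists of a finite graph $G$, a probability distribution $\mu$ on its edges, and a probability distribution $\nu$ on pairs of vertices at graph distance at least $K$, such that
$$\mathbb E_\nu D\le C\,\mathbb E_\mu D$$
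for every information metric $D$ on $V(G)$. Thus a path of length $K$ is a $(K,K)$-witness. The truncated graph metric $d=\min(d_G,K)$ equals $1$ on the support of $\mu$ and $K$ on the support of $\nu$. Hence
$$c(d^\theta)\ge K^\theta/C\qquad(0<\theta\le1).\tag{1}$$

**Invariant Functions:** For integers $J\ge1$ and $M\ge2$, let $X_{J,M}$ be the following metric space. It has blocks $X_0,\dots,X_{J-1}$, and each block consists of $M$ *families* of $M$ points. Two distinct points are at distance

- $2^{j+1}$, if they lie in the same family of $X_j$;
- $2^j$, if they lie in different families of $X_j$;
- $2^J$, if they lie in different blocks.

A polymatroid function $h$ on $X_{J,M}$ is *invariant* if it takes equal values on isometric subsets. Let $h_0$ be its value on singletons. For $0\le j\le J$ and $1\le m\le M$, define
$$\psi_j(m)=h(T)-h_0,$$
where $T$ is any set of $m$ points at pairwise distance $2^j$. Each $\psi_j$ is nondecreasing, and $\psi_j(1)=0$.

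## 3 Limits of the Submodular Information Metric

The results of this section use only monotonicity and submodularity. In particular, they hold for the entropic variation of information. Their proofs are in Appendix A.

**Doubling the Scale:** For $m\ge2$, let $N_m=\lfloor1/U\rfloor$, where $U$ is the second smallest of $m$ independent uniform variables on $(0,1)$. Set $N_1=1$.

**Lemma 1.** *For every invariant polymatroid function on $X_{J,M}$, every $0\le j<J$ and every $1\le m\le M$,*
$$\psi_j(m)\ \ge\ \sum_{k=1}^{M-1}\Pr(N_m=k)\,\psi_{j+1}(k).$$

The lemma has a gambling interpretation. Submodularity makes $h$ concave in the size of each family, so a fair bet on that size cannot increase the expected information. We start with one point in each of $m$ families and keep betting on a smallest surviving family until only one is left. The remaining points are twice as far apart as the original ones. Since $\mathbb E[1/U]=m$, their expected number has barely changed, and the main loss comes from its fluctuation.

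**Repeated Doubling:** The game can be repeated as long as two points remain. The next lemma bounds the probability that it lasts for $J$ rounds.

**Lemma 2.** *Let $m_0=2J+2$, and let $(m_j)$ be the Markov chain whose transition from $m$ has the law of $N_m$. Then $\Pr(m_J\ge2)\ge2^{-(\theta_0+o(1))J}$ as $J\to\infty$.*

Averaging over a finite group of isometries removes the assumption of invariance.

**Theorem 3.** *For $K=2^J$, there is a $(K,C)$-witness with $C\le K^{\theta_0+o(1)}$ as $J\to\infty$.*

**Controlling the Number of Points:** Theorem 3 gives no useful bound on the size of the witness. However, one fixed witness can be composed with itself so that the logarithm of the size stays proportional to the length.

**Lemma 4.** *Suppose there is a $(K,C)$-witness, where $K\ge8$ is an integer. Then there is a constant $\lambda\ge1$ such that, for every $k\ge0$, there is a $(K^k,(C+2)^k)$-witness with at most $\exp(\lambda K^k)$ vertices.*

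This leads to our main result.

**Theorem 5.** *For every $\varepsilon>0$ and all sufficiently large $n$, there is an $n$-point metric $d$ such that*
$$c(d^\theta)\ \ge\ (\log n)^{\theta-\theta_0-\varepsilon}\qquad\text{for all }0<\theta\le1 .$$
*In particular, for all large $n$ some $n$-point metric has $c(d)\ge(\log n)^{0.824}$.*

Taking a root of a metric leaves room in all its triangle inequalities. Since $\theta_0<1/5$, even a fifth root does not leave enough room for bounded distortion.

## 4 Examples of Submodular Information Metrics

**Modular and Set Cover Functions:** For a modular function, $D_f$ is a weighted Hamming distance, and every finite $\ell_1$ metric arises in this way. Bourgain's theorem therefore gives $c(d)=O(\log n)$ for every $n$-point metric. Set cover, probabilistic set cover and facility location also give $\ell_1$ metrics, since each is a weighted set cover function. For these classes, bounded-degree expanders need distortion of order $\log n$ (Linial et al., 1995).

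**The Logarithm of an Arbitrary Metric:** General polymatroid functions can express considerably more. The proofs of the next two results are in Appendix B.

**Theorem 6.** *Let $(X,d)$ be a finite metric space, and let $\Lambda=\log(8+\operatorname{diam}X)$. Set $f(\emptyset)=0$ and, for nonempty $A\subseteq X$,*
$$f(A)=\frac\Lambda2+\frac12\log\Big(|A|\sum_{(a,b)\in A\times A}\big(1+\tfrac14d(a,b)\big)\Big).$$
*Then $f$ is a polymatroid function, and $D_f(\{a\},\{b\})=\log(8+d(a,b))$ for all $a\ne b$.*

**Corollary 7.** *Every $(K,C)$-witness has $C\ge\log(8+K)/\log9$. The supremum of $c(d)$ over finite metrics with nonzero distances in $[1,K]$ lies between $K^{1-\theta_0-o(1)}$ and $O(K/\log K)$.*

Expanders have diameter $O(\log n)$, so their distortion is $O(\log n/\log\log n)$. The Poincaré inequality behind the $\ell_1$ lower bound is therefore false for information metrics. Table 1 summarizes the bounds.

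| Functions allowed | Lower bound | Upper bound |
|---|---|---|
| Modular, set cover, facility location | order $\log n$ | $O(\log n)$ |
| All polymatroids, from earlier work | $(\log n)^\alpha$ for some $\alpha>0$ | $O(\log n)$ |
| All polymatroids, Theorem 5 | $(\log n)^{0.824}$ | $O(\log n)$ |

*Table 1: Worst-case distortion of $n$-point metrics.*

## 5 Optimization Problems

**Finding a Centroid:** Given sets $S_1,\dots,S_m$ and a value oracle for $f$, the centroid problem is to minimize
$$\Phi(A)=\sum_{i=1}^mD_f(A,S_i)$$
over $A\subseteq\Omega$. The factor $1/(1-\kappa_f)$ of Iyer et al. (2020) is unbounded as $\kappa_f\to1$. A standard use of the triangle inequality gives $2-2/m$, as Gillenwater et al. (2015) noted for submodular Hamming metrics. Although $D_f$ satisfies much stronger inequalities, this factor cannot be improved.

**Theorem 8.** *Fix $m\ge3$ and $\varepsilon>0$. The best of $S_1,\dots,S_m$ is a $(2-2/m)$-approximate centroid. Any randomized algorithm that finds a $(2-2/m-\varepsilon)$-approximate centroid with probability at least $1/2$ needs, in the worst case, a number of value queries exponential in $|\Omega|$.*

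The proof, in Appendix C, uses the hidden-set method of Svitkina and Fleischer (2011).

## 6 Conclusion

Submodularity alone places strong restrictions on the information metric. Passing from modular functions to all polymatroid functions improves the worst-case distortion by a factor of at most $(\log n)^{0.176}$, although it does capture the logarithm of every metric. We have not determined the optimal distortion exponent, which lies between $1-\theta_0$ and $1$. By Lemma 4, witnesses with $C=K^{o(1)}$, of any size, would show that it equals $1$.

## Appendix A. Proofs of the Results in Section 3

### A.1 Proof of Lemma 1 (Doubling the Scale)

Both sides vanish when $m=1$, so let $m\ge2$. For $x\in\{0,\dots,M\}^m$, let $T(x)$ consist of the first $x_i$ points of the $i$-th family of $X_j$, for $1\le i\le m$. Put $\phi(x)=h(T(x))-h_0$. Then
$$\phi(1,\dots,1)=\psi_j(m),\qquad \phi(ke_i)=\psi_{j+1}(k)\ \ (k\ge1),\qquad \phi(x)\ge0\ \ (x\ne0).$$

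Suppose $1\le x_i<M$. Replacing the last point of family $i$ in $T(x)$ by the next one gives an isometric set. The union of the two sets is $T(x+e_i)$, and their intersection is $T(x-e_i)$. Hence $2\phi(x)\ge\phi(x+e_i)+\phi(x-e_i)$, so $\phi$ is concave in each coordinate. In particular, if $x_i=k$ with $1\le k<M$, then
$$\phi(x)\ \ge\ \frac{k}{k+1}\,\phi(x+e_i)+\frac1{k+1}\,\phi(x-ke_i).\tag{2}$$

Let $U_1,\dots,U_m$ be the uniform variables that define $N=N_m$. For $1\le k\le M$, set $x^{(k)}_i=k\cdot\mathbf 1[U_i\le1/k]$. The vector $x^{(k)}$ has at least two nonzero coordinates exactly when $k\le N$. Define
$$Y_k=\begin{cases}\phi(x^{(k)})&\text{if }k\le N,\\ \psi_{j+1}(N)&\text{if }k>N.\end{cases}$$

We claim that $\mathbb EY_{k+1}\le\mathbb EY_k$ for $k<M$. Condition on $x^{(1)},\dots,x^{(k)}$. If $k>N$, then $Y_{k+1}=Y_k$. Otherwise, each nonzero coordinate of $x^{(k)}$ independently becomes $k+1$ with probability $k/(k+1)$, and $0$ with the remaining probability.

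On $\{0,k,k+1\}^m$, define $\tilde\phi(x)=\phi(x)$ if $x$ has at least two nonzero coordinates, and $\tilde\phi(x)=\psi_{j+1}(k)$ otherwise. Then $Y_k=\tilde\phi(x^{(k)})$ and $Y_{k+1}=\tilde\phi(x^{(k+1)})$. Monotonicity gives $\tilde\phi(x)\le\phi(x)$ for $x\neq0$.

Now update the nonzero coordinates one at a time. If all the other coordinates are currently zero, the update leaves $\tilde\phi$ unchanged. If not, then $\tilde\phi=\phi$ before the update and $\tilde\phi\le\phi$ after it, so by (2) the expectation of $\tilde\phi$ does not increase. This proves the claim.

Thus $\psi_j(m)=Y_1\ge\mathbb EY_M$. The lemma follows because $Y_M\ge0$ always, and $Y_M=\psi_{j+1}(N)$ when $N<M$. ∎

### A.2 Proof of Lemma 2 (Survival Probability)

Let $\xi,\xi'$ be independent exponential variables of mean one. The second smallest of $m\ge2$ independent such variables has the law of $\xi/m+\xi'/(m-1)$. Hence the second smallest of $m$ uniform variables has the law of
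$$1-\exp\Big(-\frac{\xi}{m}-\frac{\xi'}{m-1}\Big)\ \le\ \frac{\xi+\xi'}{m-1}.$$
We can therefore realize the chain together with independent variables $W_1,\dots,W_J$ of density $we^{-w}$ on $(0,\infty)$, so that
$$m_j\ge\frac{m_{j-1}-1}{W_j}-1 .$$
This also holds when $m_{j-1}=1$.

Put $\Pi_j=W_1\cdots W_j$ and $\Pi_0=1$. The last inequality gives $(m_j-1)\Pi_j\ge(m_{j-1}-1)\Pi_{j-1}-2\Pi_j$, and so
$$(m_J-1)\Pi_J\ \ge\ 2J+1-2\sum_{j=1}^J\Pi_j .$$
Thus $m_J\ge2$ whenever $\Pi_1,\dots,\Pi_J\le1$.

We now use the cyclic shift argument of Spitzer (1956). Suppose $\Pi_J\le1$, and choose $i<J$ with $\Pi_i=\max_{0\le j\le J}\Pi_j$. The partial products of $W_{i+1},\dots,W_J,W_1,\dots,W_i$ have the form $\Pi_j/\Pi_i$ or $\Pi_J\Pi_j/\Pi_i$, so they are all at most $1$. The $J$ cyclic shifts have the same law. Therefore
$$\Pr(m_J\ge2)\ \ge\ \frac1J\Pr(\Pi_J\le1).$$

The Cramér–Chernoff theorem (Chernoff, 1952) states that, for independent identically distributed real variables $Z_j$,
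$$\lim_{J\to\infty}\Pr(Z_1+\dots+Z_J\ge0)^{1/J}=\inf_{\alpha\ge0}\mathbb Ee^{\alpha Z_1}.$$
For $Z_j=-\log W_j$, the expectation is $\Gamma(2-\alpha)$ when $\alpha<2$, and is infinite otherwise. The Gamma function attains its minimum on $(0,\infty)$, which is $0.88560\ldots$, at $1.4616\ldots<2$. So the limit is $2^{-\theta_0}$. ∎

### A.3 Proof of Theorem 3 (Existence of Witnesses)

Let $p_J=\Pr(m_J\ge2)$. Choose $M\ge2J+2$ so large that
$$\Pr(m_J\ge2\text{ and }m_1,\dots,m_J<M)\ge p_J/2 .$$
For any invariant polymatroid function on $X=X_{J,M}$, applying Lemma 1 $J$ times gives $\psi_0(2J+2)\ge\frac12p_J\,\psi_J(2)$. Diminishing returns gives $\psi_0(2J+2)\le(2J+1)\psi_0(2)$. By Lemma 2,
$$\psi_J(2)\le C\,\psi_0(2),\qquad\text{where } C=\frac{4J+2}{p_J}\le K^{\theta_0+o(1)}.\tag{3}$$

We use the following theorem of Solecki (2005): *every finite metric space $X$ is contained in a finite metric space $\hat X$ such that every isometry between two subsets of $X$ extends to an isometry of $\hat X$ onto itself.*

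Let $\sigma$ be a uniformly random isometry of $\hat X$. Given an information metric $D(x,y)=D_f(A_x,A_y)$ on $\hat X$, define
$$h(T)=\mathbb E_\sigma\, f\Big(\bigcup_{x\in T}A_{\sigma(x)}\Big),\qquad T\subseteq X.$$
This is a polymatroid function, because $f$ is monotone and submodular. If $T$ and $T'$ are isometric, then $T'=\tau(T)$ for an isometry $\tau$ of $\hat X$. Since $\sigma\tau$ has the same law as $\sigma$, the function $h$ is invariant. For $x,y\in X$ at distance $2^j$, we have
$$\mathbb E_\sigma D(\sigma x,\sigma y)=2h(\{x,y\})-2h_0=2\psi_j(2).\tag{4}$$

Let $G$ join the pairs of points of $\hat X$ at distance $1$. Its graph distance is at least the distance in $\hat X$. Fix $a,b\in X$ at distance $1$ and $u,v\in X$ at distance $K$. Let $\mu$ and $\nu$ be the laws of $\{\sigma a,\sigma b\}$ and $\{\sigma u,\sigma v\}$. By (3) and (4), this is a $(K,C)$-witness. ∎

### A.4 Proof of Lemma 4 (Composition of Witnesses)

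**The gadget.** List the pairs in the support of the given witness's distribution $\nu$ as $\{u_i,v_i\}$, $1\le i\le p$, with probabilities $\nu_i$. For each $i$, attach a new leaf $s_i$ to $u_i$ and a new leaf $t_i$ to $v_i$. Call the resulting graph $B$, and let $\Delta\ge2$ be its maximum degree. Then $d_B(s_i,t_i)\ge K$. By the triangle inequality, there is a distribution $\mu_B$ on the edges of $B$ such that every information metric satisfies
$$\sum_i\nu_iD(s_i,t_i)\le(C+2)\,\mathbb E_{\mu_B}D.\tag{5}$$

Let $(G,\mu_G,\nu_G)$ be an $(L,C')$-witness with $n$ vertices and maximum degree at most $\Delta$, where $L$ is a positive integer. We construct a $(KL,(C+2)C')$-witness with maximum degree at most $\Delta$ and $n'$ vertices, where
$$\log n'\le7\log n+\lambda L.\tag{6}$$
Here $\lambda\ge1$ depends only on $B$ and $K$. The lemma then follows by induction, starting from a single edge, because $7\lambda K^k+\lambda K^k\le\lambda K^{k+1}$.

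**The product.** Orient the edges of $G$. Let $Q$ be a group with chosen elements $g_{e,i}$, for $e\in E(G)$ and $1\le i\le p$. Define a graph $G[Q]$ as follows.

For each $i$ and each $z\in Q$, take a *sheet* of vertices $\{(v,i,z):v\in V(G)\}$, with no edges. For each edge $e=(u,v)$ of $G$ and each $z\in Q$, take a copy $B_{e,z}$ of the gadget. In this copy, for every $i$, identify
$$s_i\ \text{ with }\ (u,i,zg_{e,i}),\qquad t_i\ \text{ with }\ (v,i,zg_{e,i}).$$
In each sheet, the two ends of each edge $e$ form a terminal pair of exactly one gadget $B_{e,z}$. Terminals are leaves of $B$, so all degrees are at most $\Delta$. Left multiplication by $Q$ acts by automorphisms.

Suppose $Q$ is finite. Define $\nu'$ by choosing $i$ with probability $\nu_i$, choosing $z$ uniformly, and choosing a $\nu_G$-random pair in the sheet $(i,z)$. Define $\mu'$ by choosing $e\sim\mu_G$, choosing $z$ uniformly, and choosing a $\mu_B$-random edge of $B_{e,z}$. Apply the inequality of $G$ in each sheet, and then (5) in each gadget. Since $zg_{e,i}$ is uniform when $z$ is, we get
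$$\mathbb E_{\nu'}D\le C'(C+2)\,\mathbb E_{\mu'}D.$$
It remains to find a small $Q$ for which the pairs in the support of $\nu'$ are at distance at least $KL$.

**Distances for the free group.** Let $F$ be the free group on the symbols $g_{e,i}$. Consider the bipartite incidence graph between the gadgets and the sheets of $G[F]$. A non-backtracking walk of positive length in it multiplies the group coordinate by a nonempty reduced word. So the incidence graph is a forest. This has two consequences.

First, distinct vertices of a common sheet are at distance at least $K$. To see this, take a shortest path among all paths that join such a pair, in any sheet. Cut it at its sheet vertices into segments, each lying in one gadget. By minimality, no sheet is met twice except at the two ends. Consecutive segments lie in different gadgets, since terminals are leaves. Two or more segments would thus give a closed non-backtracking walk in the forest. So there is just one segment. It joins $s_i$ to $t_i$ in one gadget, and has length at least $K$.

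Second, suppose a path joins distinct vertices $(u,i,z)$ and $(v,i,z)$ and has no other vertex in their sheet. Its first and last gadgets are both adjacent to that sheet in the forest, and they remain connected when the sheet is deleted. They are therefore the same gadget, so $uv$ is an edge of $G$.

Cutting an arbitrary path at its visits to one sheet now gives
$$d_{G[F]}\big((u,i,z),(v,i,z)\big)\ge K\,d_G(u,v).\tag{7}$$

**A small finite quotient.** Let $\mathcal W$ be the set of $z\in F\setminus\{1\}$ such that some vertex $(v,i,z)$ is at distance less than $KL$ from some vertex $(u,i,1)$. The degree bound gives $|\mathcal W|\le np\Delta^{KL}$. Each word in $\mathcal W$ has length at most $2KL$.

We find a quotient in which these words stay nontrivial by reducing matrices modulo a prime, as in Margulis (1982) and Bou-Rabee (2010). The matrices
$$a=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
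freely generate a free group (Sanov, 1947). We may therefore identify the $r=p|E(G)|\le p\Delta n$ generators of $F$ with the matrices $a^jba^{-j}$, $1\le j\le r$. These matrices and their inverses have maximum absolute row sum at most $27r^2$.

For each $z\in\mathcal W$, choose a nonzero entry of $z-I$. Its absolute value is at most $(28r^2)^{2KL}$. Let $Z$ be the product of these absolute values. By Chebyshev's estimate, the product of the primes up to $x$ grows exponentially in $x$. So some prime $q=O(1+\log Z)$ does not divide $Z$, and
$$q=O\big(np\Delta^{KL}\cdot KL\log(28r^2)\big)\le n^2e^{O(L)},$$
with constants depending only on $B$ and $K$.

Take $Q=SL_2(\mathbb F_q)$, with the elements $g_{e,i}$ reduced modulo $q$. No word of $\mathcal W$ becomes the identity. Moreover, $n'\le q^3\,(pn+\Delta n|V(B)|)$, which gives (6).

Reduction modulo $q$ maps $G[F]$ to $G[Q]$ and is bijective on the edges at each vertex, so paths lift. A path of length less than $KL$ from $(u,i,1)$ to $(v,i,1)$ in $G[Q]$ lifts to a path from $(u,i,1)$ to some $(v,i,z)$, with $z\equiv I\pmod q$. Then $z\notin\mathcal W$, so $z=1$, and (7) gives $d_G(u,v)<L$. By left multiplication, the same conclusion holds in every sheet. Hence all pairs in the support of $\nu'$ are at distance at least $KL$. ∎

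### A.5 Proof of Theorem 5 (Distortion Lower Bound)

By Theorem 3, fix a $(K,C)$-witness with $K\ge8$ and $C+2\le K^{\theta_0+\varepsilon/2}$. Let $\lambda$ be given by Lemma 4. For large $n$, choose $L=K^k$ with $\lambda L\le\log n<\lambda KL$. Lemma 4 gives an $(L,L^{\theta_0+\varepsilon/2})$-witness with at most $n$ vertices. Add isolated vertices until there are exactly $n$, and let $d$ be the graph metric truncated at $L$.

If $\theta\le\theta_0+\varepsilon$, the claimed bound is trivial. Otherwise, (1) gives
$$c(d^\theta)\ \ge\ L^{\theta-\theta_0-\varepsilon/2}\ \ge\ \frac{(\log n)^{\theta-\theta_0-\varepsilon/2}}{\lambda K}.$$
This proves the theorem once $(\log n)^{\varepsilon/2}\ge\lambda K$. The last assertion follows from $1-\theta_0>0.8247$. ∎

## Appendix B. Proofs of the Results in Section 4

### B.1 Proof of Theorem 6 (Logarithm of a Metric)

Put $\rho=1+d/4$. It satisfies the triangle inequality for all triples, including those with repeated points. For nonzero $x\in\mathbb R_{\ge0}^X$, define
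$$m=\sum_ax_a,\qquad u_a=\sum_b\rho(a,b)x_b,\qquad g=\sum_{a,b}\rho(a,b)x_ax_b,\qquad H(x)=\log(mg).$$
Then $f(A)=\frac12(\Lambda+H(\mathbf 1_A))$ for nonempty $A$. The function $H$ is increasing and $H(e_a)=0$, so $f$ is monotone.

Summing triangle inequalities gives $m\rho(a,b)\le u_a+u_b$ and $g\le2mu_a$. Thus $v_a=2mu_a/g$ is at least $1$, and
$$m^2\,\partial_a\partial_bH=\frac{2m^2\rho(a,b)}g-v_av_b-1\ \le\ v_a+v_b-v_av_b-1=-(v_a-1)(v_b-1)\le0 .$$
Integrating over the coordinates $a$ and $b$ gives
$$f(A\cup\{a,b\})+f(A)\le f(A\cup\{a\})+f(A\cup\{b\})$$
for every nonempty $A$ and distinct $a,b\notin A$. For $A=\emptyset$, the same inequality holds because $H(e_a+e_b)=\log(8+d(a,b))\le\Lambda$. Hence $f$ is submodular, and
$$D_f(\{a\},\{b\})=H(e_a+e_b)=\log(8+d(a,b)).\qquad∎$$

### B.2 Proof of Corollary 7 (Bounded Aspect Ratio)

For the first assertion, apply the witness inequality to the information metric that Theorem 6 associates with $\min(d_G,K)$.

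The lower bound on distortion follows from (1) and Theorem 3, applied to the largest power of two not exceeding $K$. For the upper bound, $\log(8+t)/t$ is decreasing in $t$. Rescaling the metric of Theorem 6 therefore gives $c(d)\le K\log9/\log(8+K)$. ∎

## Appendix C. Proof of the Result in Section 5

### C.1 Proof of Theorem 8 (Centroid Problem)

**Upper bound.** For every $A$, the triangle inequality gives
$$\sum_j\Phi(S_j)=\sum_{i\ne j}D_f(S_i,S_j)\le2(m-1)\Phi(A).$$
So some $S_j$ has cost at most $2-2/m$ times the optimum.

**The hard functions.** Fix an integer $\ell\ge1$ with $(2-2/m)/(1+4/\ell)>2-2/m-\varepsilon$. For a large integer $b$, put $k=\ell b$. Let $\Omega$ consist of a set $V$ of size $12\ell k$ and $m$ further elements $z_1,\dots,z_m$. Let $S_i=\{z_i\}$.

For $R\subseteq V$ with $|R|\le k$, and for $T\subseteq V$, put
$$g_R(T)=\min\big(|T\setminus R|+\min(|T\cap R|,b),\ k\big).$$
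For $A\subseteq\Omega$, write $T=A\cap V$ and $j=|A\setminus V|$, and define
$$f_R(A)=\frac{jk}2+\begin{cases}\min(|T|,2k)&\text{if }j=0,\\ k+g_R(T)&\text{if }j\ge1.\end{cases}$$

Both expressions in the braces are monotone and submodular in $T$. Consider the second minus the first. It does not increase when an element is added to a set with $|T|<2k$, since the gains of $g_R$ are at most $1$. It is zero when $|T|\ge2k$, since then $|T\setminus R|\ge k$. So this difference is nonincreasing and nonnegative. It follows that all gains of $f_R$ are nonnegative and nonincreasing, so $f_R$ is a polymatroid function.

**The gap.** Under $f_\emptyset$, a set with $j=0$ is at distance
$$\frac{3k}2+2\min(|T|,k)-\min(|T|,2k)\ \ge\ \frac{3k}2$$
from each $S_i$. A set with $j\ge1$ is at distance at least $(j-1)k/2$ from each $S_i$ that it contains, and at least $(j+1)k/2$ from the others. Its cost is therefore at least $\frac k2\big((m-2)j+m\big)$. In both cases, $\Phi(A)\ge(m-1)k$.

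Under $f_R$ with $|R|=k$, we have
$$\Phi(R)=m\Big(\frac k2+2b\Big)=\frac{mk}2\Big(1+\frac4\ell\Big).$$
The ratio of $(m-1)k$ to this cost exceeds $2-2/m-\varepsilon$.

**Hiding the set.** Choose $R$ uniformly among the $k$-element subsets of $V$. If $f_R(A)\ne f_\emptyset(A)$, then $|T\cap R|>b$ and $|T\setminus R|<k$, so $|T|<2k$. For a fixed $A$, this has probability at most
$$\binom{2k}{b}\Big(\frac k{|V|}\Big)^b\le\Big(\frac{2e}{12}\Big)^b\le2^{-b}.$$

Fix the random choices of an algorithm that makes at most $q$ queries, and let $A$ be its output on $f_\emptyset$. Except with probability $(q+m+1)2^{-b}$, the functions $f_R$ and $f_\emptyset$ agree on all its queries, on $A$, and on every $A\cup S_i$. They always agree on the sets $S_i$. In that event the algorithm also outputs $A$ on $f_R$, at cost at least $(m-1)k$.

Success probability $1/2$ therefore requires $q\ge2^{b-1}-m-1$. This is exponential in $|\Omega|=12\ell^2b+m$. ∎
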